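# Learning from a Population of Hypotheses: A Counting Proof of the Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns and Seung bounded the number of independent hypotheses needed to learn a target function in terms of a separation function, a combinatorial dimension and a bound on the log-loss. Their theorem rests on Haussler's uniform convergence theorem. We give a self-contained proof of about a page, which estimates the probability of a single event in two ways. It uses no uniform convergence theorem, no covering numbers and no concentration inequality, and it improves the dependence on the inverse separation from quadratic to linear. A small example shows that the printed formula needs two corrections, and that our leading factor is optimal.

**Keywords:** computational learning theory, population learning, maximum likelihood, combinatorial dimension

## 1. Introduction

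This paper concerns the main theorem of the *population learning* model of Kearns and Seung (1995). In that model, many agents each see a few random examples of a target function, and each reports a hypothesis. A learner who sees only the reports must approximate the target. Theorem 3 of Kearns and Seung bounds the number of reports that the maximum likelihood method needs. They omit the proof, describing it as an application of the main theorem of Haussler (1992). Our goal is a proof that is short even when everything it depends on is written out. (For a distribution-free, computationally efficient variant of the model, see Nakamura, Takeuchi and Abe (1998).)

Two lines of earlier work lead to bounds of this kind. The first is uniform convergence. Written out in full, the route through Haussler's theorem has four stages:

1. Introduce a second sample and show that its averages are typical.
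2. Replace the class by a finite cover.
3. Apply Hoeffding's inequality to random swaps between the samples.
4. Bound the size of the cover by a separate probabilistic argument and Sauer's lemma.

The shortest alternative we know passes to level sets (Vapnik, 1982) and applies the theorem of Vapnik and Chervonenkis (1971). This avoids covers, but keeps the first and third stages and Sauer's lemma. It also gives a quadratic dependence on the log-loss bound, where Kearns and Seung state a linear one.

The second line is the theory of fast rates. Mehta and Williamson (2014) and van Erven et al. (2015) obtain such rates for bounded losses from exponential moment conditions. They reach infinite classes through covers and further empirical process estimates. Baraud, Birgé and Sart (2017) obtain Hellinger bounds with no boundedness assumption, using a different estimator. Portier (2026) gives a recent relative deviation inequality for classes of finite combinatorial dimension. In view of this literature, we claim novelty for the proof and not for the fast rate.

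The proof borrows several ideas. The double sample and its symmetry come from Vapnik and Chervonenkis (1971). Counting in two ways the index sets that are cut out *exactly* appears, in dual form, in the fractional Helly theorem of Matoušek (2004). Uniformly random thresholds are used by Pollard (1984) and Haussler (1992) to bound packing numbers. Powers of the likelihood ratio go back to Chernoff (1952).

What we have not seen elsewhere is the observation that joins these ideas: with random thresholds, a power of the likelihood ratio, suitably scaled, *is* the probability of a pattern. Sauer's lemma can then be applied to the likelihood directly. No sample average is ever compared with its expectation, and one count replaces all four stages.

### 1.1. Overview of Results

Section 2 recalls the model and the published bound. Section 3 studies a problem with three functions, which shows what form a correct bound must take. Section 4 proves the upper bound, compares it with the published one, and adds a short proof of the companion lower bound. Section 5 lists some open questions.

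The whole proof of the upper bound consists of Sections 4.1 and 4.2, together with two textbook facts proved in the appendix.

## 2. The Population Learning Model

A *population learning problem* $(\mathcal F,D,m,A)$ consists of a class $\mathcal F$ of $\{0,1\}$-valued functions, an input distribution $D$, a sample size $m$, and a possibly randomized *agent algorithm* $A$. All four are known to the learner. For a target $f\in\mathcal F$, each call to the oracle $POP(f)$ runs $A$ on $m$ fresh examples of $f$ and returns the resulting consistent hypothesis $h\in\mathcal F$. We write $q_f$ for the distribution of $h$, and $\mathcal Q=\{q_f:f\in\mathcal F\}$.

The *population size* $\ell(\epsilon,\delta)$ is the least number of calls with which some learner, for every target $f$, finds $\hat f\in\mathcal F$ satisfying $D[f\Delta\hat f]<\epsilon$ with probability at least $1-\delta$. The strict inequality only strengthens an upper bound, and it is the convention that Kearns and Seung use when proving their lower bound.

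The $q_f$ may be mass functions or densities with respect to a common measure. In the second case sums over $h$ are integrals, and we make the usual assumption that the events and estimators considered are measurable. Logarithms are natural, and inside $\mathcal O(\cdot)$ they are taken to be at least 1.

The Kullback-Leibler divergence and the variation distance are

$$KL(p\|q)=\sum_h p[h]\log\frac{p[h]}{q[h]},\qquad V(p,q)=\frac12\sum_h|p[h]-q[h]|.$$

The *separation functions* $\sigma_{KL}(\epsilon,m)$ and $\sigma_V(\epsilon,m)$ are the infima of $KL(q_f\|q_{f'})$ and $V(q_f,q_{f'})$ over all pairs with $D[f\Delta f']\ge\epsilon$. We assume that such a pair exists, since otherwise any output is correct. The standard inequality $KL\ge V^2$ (Kullback, 1967; see the appendix) gives $\sigma_{KL}\ge\sigma_V^2$.

Given points $h_1,\dots,h_N$ and real thresholds $t_1,\dots,t_N$, we say that a real-valued function $g$ *cuts out* the set $\{i:g(h_i)>t_i\}$. The *combinatorial dimension* $dim(\mathcal G)$ of a class $\mathcal G$, also called its pseudo-dimension, is the largest $N$ such that, for some points and thresholds, members of $\mathcal G$ cut out all $2^N$ sets.

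Finally, $M\ge1$ denotes a number such that

$$\left|\log\frac{q_{f'}[h]}{q_f[h]}\right|\le M\qquad\text{for all }f,f',h.\tag{1}$$

This holds whenever the log-loss $-\log q_f[h]$ takes its values in an interval of length $M$. Section 4.3 explains why requiring $M\ge1$ loses nothing.

With $d=dim(\mathcal Q)$, the two bounds printed in Theorem 3 of Kearns and Seung are

$$\ell(\epsilon,\delta)=\mathcal O\left(\frac{dM}{\sigma^2}\log\frac M\sigma+\log\frac1\delta\right)\tag{2}$$

for $\sigma=\sigma_{KL}(\epsilon,m)$ and for $\sigma=\sigma_V(\epsilon,m)^2$.

## 3. An Illustrative Example: One Rare Input

Fix $0<a\le1/4$ and $M\ge2\log(1/a)$, and put $\tau=e^{-M}$. There are three inputs $x,y,z$, with probabilities $a$, $1-a$ and $0$. The class consists of $f_0,f_1,f_2$, whose sets of positive inputs are $\emptyset$, $\{x\}$ and $\{z\}$.

Let $m=1$. An agent that sees $x$ with label $b$ returns $f_b$. An agent that sees $y$ returns $f_0$ and $f_1$ with probability $\tau/(1-a)$ each, and returns $f_2$ otherwise. Thus

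$$q_{f_0}=q_{f_2}=(a+\tau,\ \tau,\ 1-a-2\tau),\qquad q_{f_1}=(\tau,\ a+\tau,\ 1-a-2\tau).$$

Here $d=1$ and the log-loss lies in $[0,M]$. For $\epsilon=a/3$ we have $\sigma_V=a$ and $\sigma_{KL}=a\log((a+\tau)/\tau)$, so $aM/2\le\sigma_{KL}\le aM$.

With probability $(1-a)^\ell\ge e^{-2a\ell}$, none of $\ell$ agents sees $x$. Their reports then have the same distribution under the targets $f_0$ and $f_1$, and no output is within $\epsilon$ of both. Any learner therefore fails on one of these targets with probability at least $e^{-2a\ell}/2$. For $\delta<1/2$ this gives

$$\ell(\epsilon,\delta)\ \ge\ \frac1{2a}\log\frac1{2\delta}\ \ge\ \frac{M}{4\sigma_{KL}}\log\frac1{2\delta}.\tag{3}$$

### 3.1. Remarks on the Example

The example shows that (2), read literally with an absolute constant, is false in two limits.

First, let $\delta\to0$ with $a$ and $M$ fixed. By (3), the coefficient of $\log(1/\delta)$ must be at least $1/(2a)$, and $a$ is arbitrary. So the confidence term cannot stand alone. The natural reading is that the factor $M/\sigma^2$ multiplies it too, as the corresponding factor does in Haussler's theorem.

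Second, let $M\to\infty$ with $a$ fixed and $\delta=1/4$. Then $\sigma_{KL}\to\infty$ and the first term of the Kullback-Leibler bound in (2) tends to zero, while the population size stays at least $(\log 2)/(2a)$. So that bound must be restricted to bounded separation, say $\sigma_{KL}\le1$. For the variation distance, $\sigma\le1$ is automatic.

The theorem below implies (2) with these two corrections, and it also gives a valid bound when $\sigma_{KL}>1$.

## 4. Development of the General Bound

### 4.1. A Counting Lemma

Write $\Phi_d(N)=\sum_{j=0}^d\binom Nj$. Our only combinatorial tool is Sauer's lemma, proved in the appendix: for any $N$ points and thresholds, a class of dimension at most $d$ cuts out at most $\Phi_d(N)$ sets.

LEMMA 1 *Let $p$ be a distribution and let $\gamma>0$. Let $\mathcal G$ be a class of $[0,2]$-valued functions with $dim(\mathcal G)\le d$ and $\mathbf E_p[g]\le1-\gamma$ for every $g\in\mathcal G$. For $\ell\ge1$ independent draws $h_1,\dots,h_\ell$ from $p$, let $B$ be the event that $\prod_{i=1}^\ell g(h_i)\ge1/2$ for some $g\in\mathcal G$. Then*

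$$\mathbf{Pr}[B]\le4\ell\,\Phi_d(2\ell)\,(1+\gamma)^{-\ell}.$$

**Proof:** Draw $h_1,\dots,h_{2\ell}$ from $p$ and thresholds $t_1,\dots,t_{2\ell}$ uniformly from $[0,2]$, all independently. Let $C$ be the event that some $g\in\mathcal G$ cuts out exactly the set $\{1,\dots,\ell\}$.

By symmetry, each set of $\ell$ indices is cut out with the same probability $\mathbf{Pr}[C]$. There are $\binom{2\ell}{\ell}\ge4^\ell/(2\ell)$ such sets, and at most $\Phi_d(2\ell)$ are cut out in any one outcome. Hence

$$\mathbf{Pr}[C]\le\frac{2\ell\,\Phi_d(2\ell)}{4^\ell}.$$

On the other hand, fix $h_1,\dots,h_\ell$ for which $B$ holds, and fix a function $g$ that witnesses it. Over the remaining variables, this one function cuts out $\{1,\dots,\ell\}$ with probability

$$\left(\prod_{i=1}^\ell\frac{g(h_i)}2\right)\left(1-\frac{\mathbf E_p[g]}2\right)^{\ell}\ \ge\ \frac{(1+\gamma)^\ell}{2\cdot4^\ell}.$$

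Therefore $\mathbf{Pr}[C]\ge\mathbf{Pr}[B]\,(1+\gamma)^\ell/(2\cdot4^\ell)$. Comparing the two estimates proves the lemma. □

### 4.2. The Upper Bound on Population Size

The *maximum likelihood learner* outputs a function $\hat f\in\mathcal F$ maximizing $\prod_{i=1}^\ell q_{\hat f}[h_i]$. Since the maximum need not be attained, we allow any $\hat f$ that achieves at least half the supremum, which is finite by (1).

THEOREM 1 *Let $(\mathcal F,D,m,A)$ be any population learning problem satisfying (1), with $d=dim(\mathcal Q)$ finite, and let $0<\sigma\le\sigma_{KL}(\epsilon,m)$. If*

$$\ell\ \ge\ \frac{24M}{\sigma}\left(2d\log\frac{96M}{\sigma}+\log\frac2\delta\right),$$

*then for every target, the maximum likelihood learner has error less than $\epsilon$ with probability at least $1-\delta$. In particular,*

$$\ell(\epsilon,\delta)=\mathcal O\left(\frac M\sigma\left(d\log\frac M\sigma+\log\frac1\delta\right)\right)\tag{4}$$

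*both for $\sigma=\sigma_{KL}(\epsilon,m)$ and for $\sigma=\sigma_V(\epsilon,m)^2$.*

**Proof:** Let $f$ be the target, put $p=q_f$, and define

$$\mathcal G=\left\{(q_{f'}/p)^{1/(2M)}\ :\ D[f\Delta f']\ge\epsilon\right\}.$$

The learner's output has at least half the likelihood of $f$. So if its error is at least $\epsilon$, the corresponding $g\in\mathcal G$ satisfies $\prod_i g(h_i)\ge2^{-1/(2M)}\ge1/2$, and the event $B$ of Lemma 1 occurs.

We check the hypotheses of the lemma. By (1), each $g=(q_{f'}/p)^{1/(2M)}$ takes values in $[e^{-1/2},e^{1/2}]\subset[1/2,2]$. For $t\ge0$, the condition $g(h)>t$ is the same as $q_{f'}[h]>p[h]\,t^{2M}$, and for $t<0$ it always holds. Thus $dim(\mathcal G)\le d$.

For the mean, we use

$$3v\le2+v^2+\log v\qquad(v\ge1/2).\tag{5}$$

This holds because the right side minus the left vanishes at $v=1$ and has derivative $(2v-1)(v-1)/v$. Since $M\ge1$, Jensen's inequality gives $\mathbf E_p[g^2]\le(\mathbf E_p[q_{f'}/p])^{1/M}=1$. Also $\mathbf E_p[\log g]=-KL(p\|q_{f'})/(2M)\le-\sigma/(2M)$. Taking expectations in (5) therefore yields

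$$\mathbf E_p[g]\le1-\gamma,\qquad\text{where }\gamma=\frac{\sigma}{6M}.$$

By Lemma 1, the learner fails with probability at most $4\ell\,\Phi_d(2\ell)(1+\gamma)^{-\ell}$.

It remains to solve for $\ell$. By (1) we have $\sigma\le M$, so $\gamma\le1/6$ and $1+\gamma\ge e^{\gamma/2}$. Since $\sigma>0$, the class $\mathcal Q$ has two distinct members, so $d\ge1$ and $2\ell\le\Phi_d(2\ell)$. With $s=\gamma/16$, the binomial theorem gives $s^d\,\Phi_d(2\ell)\le(1+s)^{2\ell}\le e^{\gamma\ell/8}$. The failure probability is thus at most

$$2\,\Phi_d(2\ell)^2e^{-\gamma\ell/2}\le2\,(16/\gamma)^{2d}e^{-\gamma\ell/4},$$

which is at most $\delta$ for the stated $\ell$. The choice $\sigma=\sigma_V^2$ is allowed because $\sigma_V^2\le\sigma_{KL}$. □

Inequality (5) is a rearrangement of the familiar bound $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, used for instance by Cesa-Bianchi, Mansour and Stoltz (2007).

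### 4.3. Comparison with the Published Bound

For $\sigma\le1$, the bound (4) is smaller than the corrected form of (2) by a factor of $\sigma$. Thus $\sigma_{KL}^{-2}$ improves to $\sigma_{KL}^{-1}$ and $\sigma_V^{-4}$ improves to $\sigma_V^{-2}$, for the same learner and with the same dependence on $d$ and $M$. If in addition $\delta\ge e^{-d/\sigma}$, then (4) implies (2) exactly as printed.

For every $\sigma$, (4) also implies the bound with leading factor $M^2/\sigma^2$ that additive uniform convergence provides. By (3), the factor $M/\sigma_{KL}$ cannot be improved in general.

The requirement $M\ge1$ costs nothing. Suppose that (1) holds with some $M_0<1$, and write $u=\log(q/p)$ for $p,q\in\mathcal Q$. Then $KL(p\|q)=\mathbf E_p[e^u-1-u]\le\mathbf E_p[u^2]\le M_0^2$. Hence $1/\sigma\le(M_0/\sigma)^2\le M_0/\sigma^2$, and Theorem 1 with $M=1$ gives the corrected form of (2) with $M_0$ in place of $M$.

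Finally, the proof never uses the fact that the observations are hypotheses. It applies unchanged to the model of learning from secondary data in Section 4.5 of Kearns and Seung.

### 4.4. The Lower Bound on Population Size

For completeness we also prove Theorem 4 of Kearns and Seung. The argument is the standard two-point method (Le Cam, 1973), and we claim no novelty for it.

THEOREM 2 *For any population learning problem and any $\delta<1/2$,*

$$\ell(\epsilon,\delta)\ \ge\ \frac{1-2\delta}{\sigma_V(2\epsilon,m)}\ \ge\ \frac{1-2\delta}{\sqrt{\sigma_{KL}(2\epsilon,m)}}.$$

**Proof:** Let $p$ and $q$ be induced by two targets at distance at least $2\epsilon$. No output has error less than $\epsilon$ for both. So on each sequence of reports, a learner's conditional failure probabilities for the two targets sum to at least 1. If $\ell$ calls suffice, then

$$2\delta\ \ge\sum_{h_1,\dots,h_\ell}\ \prod_{i=1}^\ell\min(p[h_i],q[h_i])=(1-V(p,q))^\ell\ \ge\ 1-\ell\,V(p,q).$$

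Take the infimum of $V(p,q)$ over such pairs, and use $\sigma_V^2\le\sigma_{KL}$. □

## 5. Future Research

The proof leaves two questions unanswered.

- **The Dimension Term.** The example of Section 3 has $d=1$. For which population learning problems is the full term $(dM/\sigma_{KL})\log(M/\sigma_{KL})$ necessary?

- **Unknown Agents.** Lemma 1 holds for any distribution $p$, but the proof of Theorem 1 assumes that the reports come from a member of $\mathcal Q$. Is there an equally short analysis when the agent algorithm is known only approximately?

## Technical Appendix

We give the usual proofs of the two classical facts used above.

LEMMA 2 *(Sauer, 1972; Shelah, 1972) Say that a family $\mathcal S$ of subsets of $\{1,\dots,N\}$ shatters $I$ if every subset of $I$ equals $S\cap I$ for some $S\in\mathcal S$. If $\mathcal S$ shatters no set of more than $d$ elements, then $|\mathcal S|\le\Phi_d(N)$.*

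**Proof:** If $N=0$ or $d=0$, then $|\mathcal S|\le1$. Otherwise let $\mathcal S'=\{S\setminus\{N\}:S\in\mathcal S\}$, and let $\mathcal S''$ consist of those $S\in\mathcal S$ with $N\notin S$ and $S\cup\{N\}\in\mathcal S$. If $\mathcal S'$ shatters $I$, so does $\mathcal S$. If $\mathcal S''$ shatters $I$, then $\mathcal S$ shatters $I\cup\{N\}$. By induction on $N$,

$$|\mathcal S|=|\mathcal S'|+|\mathcal S''|\le\Phi_d(N-1)+\Phi_{d-1}(N-1)=\Phi_d(N).\qquad\square$$

By definition, the sets cut out by a class of dimension at most $d$ form such a family.

LEMMA 3 *For any distributions $p$ and $q$, $KL(p\|q)\ge V(p,q)^2$.*

**Proof:** Applying $\log r\le2(\sqrt r-1)$ with $r=q/p$, and then the Cauchy-Schwarz inequality, we get

$$KL(p\|q)\ \ge\ 2-2\sum\sqrt{pq}\ =\ \sum(\sqrt p-\sqrt q)^2\ \ge\ \frac{\left(\sum|p-q|\right)^2}{\sum(\sqrt p+\sqrt q)^2}.$$

The numerator is $4V(p,q)^2$ and the denominator is at most 4. □
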